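\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,hyperref}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\LMO}{\operatorname{LMO}}
\newcommand{\ICG}{\operatorname{ICG}}
\newcommand{\est}{\widehat{\nabla}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Complexities for Stochastic Conditional Gradient Methods under Interpolation-like Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

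\begin{document}
\maketitle

\begin{abstract}
We determine the oracle complexity of projection-free smooth convex optimization when the gradient noise vanishes at the solution. Under weak growth conditions, Xiao, Balasubramanian and Ghadimi reach accuracy $\epsilon$ with $\cO(\epsilon^{-1.5})$ stochastic gradients or $\cO(d\epsilon^{-1.5})$ noisy function values. We reduce these counts to $\cO(\epsilon^{-1})$ and $\cO(d\epsilon^{-1})$. Under the weaker condition that the variance is bounded by a multiple of the Frank-Wolfe gap, we need $\cO(\epsilon^{-1.25})$ stochastic gradients. Each result uses $\cO(\epsilon^{-1})$ linear minimizations, and both first-order exponents are attained without knowing any problem parameter. Lower bounds for arbitrary randomized algorithms show that all three complexities are optimal in high dimension.
\end{abstract}

\section{Introduction}
This paper is about the problem
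\begin{equation}\label{eq:problem}
\min_{x\in\Omega}\ \big\{f(x):=\E_\xi[F(x,\xi)]\big\},
\end{equation}
where $f$ is convex with $L$-Lipschitz gradient and $\Omega\subset\R^d$ is a compact convex set of diameter at most $D$. Conditional gradient methods reach $\Omega$ through a linear minimization oracle (LMO), which is often much cheaper than a projection. They reach $f$ through a stochastic first-order oracle (SFO) returning $\nabla F(x,\xi)$, or a stochastic zeroth-order oracle (SZO) returning $F(x,\xi)$. We count the calls needed to make the expected suboptimality at most $\epsilon$, and write $\kappa=LD^2/\epsilon\ge1$.

For a model that interpolates its data, the gradient noise shrinks as the iterates improve~\cite{vaswani}. Xiao, Balasubramanian and Ghadimi~\cite{xbg} brought this observation to projection-free optimization. Their weak growth condition (WGC) bounds the variance by $2\rho L$ times the suboptimality. Under it, they proved that the stochastic conditional gradient sliding method (SCGS) of Lan and Zhou~\cite{lanzhou} needs $\cO(\epsilon^{-1.5})$ SFO calls and $\cO(\epsilon^{-1})$ LMO calls. Under a stronger, moment-based condition they obtained $\cO(d\epsilon^{-1.5})$ SZO calls. With nonconvex problems in view, they also proposed a constrained growth condition (CGC), in which the Frank-Wolfe gap replaces the suboptimality. For convex $f$ this is weaker than the WGC.

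Later progress has relied on projections. Woodworth and Srebro~\cite{ws} found the optimal mini-batch rate for smooth convex losses under interpolation, including an $\epsilon^{-1}$ lower bound on the number of samples. Ilandarideva, Juditsky, Lan and Li~\cite{ijll} reached $\cO(\sqrt\kappa+\rho\kappa)$ samples under a variance condition of WGC type, by gradient extrapolation. For the standard accelerated scheme, of which SCGS is the inexact version, their bound at the optimal iteration count remains of order $\kappa^{3/2}$ unless the sampled gradients are Lipschitz. Rodomanov, Jiang and Stich~\cite{rjs} obtained adaptive methods that need only $D$, under a variance condition on pairs of points. Zeroth-order gradient methods under interpolation are studied in~\cite{lobanov,zosgd}, and an adaptive sliding method for exact gradients in~\cite{takahashi}.

This leaves the question: \emph{what is the best oracle complexity that a projection-free method can achieve under interpolation-like conditions?} Our answers are as follows; see also Table~\ref{tab}.
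\begin{enumerate}
\item Under the WGC, SCGS with smaller batches needs only $\cO(\sqrt\kappa+\rho\kappa)$ SFO calls, or $d$ times as many SZO calls, together with $\cO(\kappa)$ LMO calls. The zeroth-order result does not need the moment-based condition (Theorem~\ref{thm:scgs}).
\item Under the CGC, an adaptive sliding method needs $\cO(\sqrt\kappa+\rho\kappa^{5/4})$ SFO calls and $\cO(\kappa)$ LMO calls. To our knowledge, the exponent $5/4$ is new even for methods that project. The method needs none of $L$, $\rho$, $D$ and $\epsilon$ to attain the exponent $1$ under the WGC or $5/4$ under the CGC (Theorem~\ref{thm:ada} and Corollary~\ref{cor}).
\item The first-order bounds are optimal up to absolute constants in high dimension, and this extends to a whole family of growth conditions. Under the WGC, the zeroth-order term $d\rho\kappa$ is optimal as well (Theorem~\ref{thm:lower}).
\end{enumerate}

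\begin{table}[h]
\centering
\begin{tabular}{llccc}
\toprule
Condition & Oracle & Bound in \cite{xbg} & This paper & Lower bound\\
\midrule
WGC & SFO & $\rho\kappa^{3/2}$ & $\rho\kappa$ & $\rho\kappa$\\
WGC & SZO & $d\rho\kappa^{3/2}$ (moment-based WGC) & $d\rho\kappa$ & $d\rho\kappa$\\
CGC & SFO & no convex result & $\rho\kappa^{5/4}$ & $\rho\kappa^{5/4}$\\
\bottomrule
\end{tabular}
\caption{Oracle calls up to constants, for $\rho\ge1$ and initial suboptimality $\cO(LD^2)$. Every upper bound uses $\cO(\kappa)$ LMO calls. The lower bounds hold for large $\kappa$ and $d$.}
\label{tab}
\end{table}

\section{Preliminaries and Assumptions}
Norms are Euclidean, $\B(x,R)$ is a closed ball, and $\LMO(g)$ is a minimizer of $\inner{g,\cdot}$ over $\Omega$. Fix a solution $x^*$ of~\eqref{eq:problem}. For $x\in\Omega$, the suboptimality, the Frank-Wolfe gap and the variance are
\[
\Delta(x)=f(x)-f(x^*),\qquad \G(x)=\max_{y\in\Omega}\inner{\nabla f(x),x-y},\qquad \Var(x)=\E_\xi\norm{\nabla F(x,\xi)-\nabla f(x)}^2 .
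\]
We write $\Delta_0=\Delta(x_0)$ for the starting point $x_0$. A random point $\hat x\in\Omega$ is $\epsilon$-optimal if $\E\Delta(\hat x)\le\epsilon$.

\begin{assumption}\label{ass:basic}
The set $\Omega$ is compact and convex, with diameter at most $D$. On $\Omega$, the function $f$ is convex, $\nabla f$ is $L$-Lipschitz, and $\E_\xi\nabla F(x,\xi)=\nabla f(x)$.
\end{assumption}

As in~\cite{xbg}, the next assumption enters only in the zeroth-order setting.

\begin{assumption}\label{ass:F}
Almost surely, $\nabla F(\cdot,\xi)$ is $L$-Lipschitz on $\R^d$.
\end{assumption}

\subsection{Growth Conditions}
The two variance conditions of~\cite{xbg} ask that, for some $\rho>0$ and all $x\in\Omega$,
\[
\text{(WGC)}\quad \Var(x)\le2\rho L\,\Delta(x),\qquad\qquad \text{(CGC)}\quad \Var(x)\le2\rho L\,\G(x).
\]
The moment-based WGC has $\E\norm{\nabla F(x,\xi)}^2$ in place of $\Var(x)$, which forces $\nabla f(x^*)=0$. It implies the WGC, and the WGC implies the CGC because $\Delta\le\G$. We treat these conditions together.

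\begin{assumption}[General growth condition]\label{ass:psi}
For all $x\in\Omega$, we have $\Var(x)\le\psi(\Delta(x),\G(x))$, where $\psi:[0,\infty)^2\to[0,\infty)$ is nondecreasing in each argument and $\psi(\lambda u,\lambda v)\le\lambda\psi(u,v)$ for all $\lambda\ge1$.
\end{assumption}

Every nonnegative, nondecreasing, concave $\psi$ qualifies. Thus bounded variance, the WGC, the CGC and their sums are covered. The SFO complexity under Assumption~\ref{ass:psi} will turn out to be of order
\begin{equation}\label{eq:N}
N_\psi(\epsilon):=\sqrt\kappa+\frac{D^2}{\epsilon^2}\,\psi\big(\epsilon,\kappa^{1/4}\epsilon\big).
\end{equation}
This equals $\sqrt\kappa+2\rho\kappa$ for the WGC and $\sqrt\kappa+2\rho\kappa^{5/4}$ for the CGC.

\subsection{Gradient Estimators}
At iteration $t$ we use a deterministic batch size $b_t\ge1$, and every estimate draws fresh i.i.d.\ samples. The first-order estimator is $\est_t(x)=b_t^{-1}\sum_{j=1}^{b_t}\nabla F(x,\xi_j)$. The zeroth-order estimator takes classical finite differences along the coordinate vectors $e_i$:
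\begin{equation}\label{eq:zo}
\est_t(x)=\frac1{b_t}\sum_{j=1}^{b_t}\sum_{i=1}^d\frac{F(x+\nu_te_i,\xi_{ij})-F(x,\xi_{ij})}{\nu_t}\,e_i,\qquad 0<\nu_t\le\frac{D}{3\sqrt d\,t^2}.
\end{equation}
It costs $2db_t$ SZO calls and evaluates each sample at two points, as in~\cite{xbg}. The Gaussian directions used there add a variance of order $d\norm{\nabla f(x)}^2$, which need not vanish at a solution on the boundary. Estimator~\eqref{eq:zo} has no such term, so a variance condition suffices.

\subsection{A Motivating Example}
The CGC admits interpolating problems that the WGC excludes. Take the hinge-type loss $F(x,\xi)=\max\{|x|-\xi,0\}$ on $\Omega=[-1,1]$, with $\xi$ uniform on $[0,1]$. Every sample is minimized at $x^*=0$, and
\[
f(x)=x^2/2,\qquad \Var(x)=|x|-x^2,\qquad \G(x)=|x|+x^2 .
\]
The CGC holds with $L=1$ and $\rho=1/2$, while the WGC fails near $0$ for every $\rho$.

\section{Optimal Complexities for Stochastic Conditional Gradient Methods}
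Both of our methods start from $y_0=x_0$ and follow the recursion of~\cite{lanzhou}:
\begin{equation}\label{eq:rec}
z_t=(1-\gamma_t)x_{t-1}+\gamma_ty_{t-1},\qquad x_t=(1-\gamma_t)x_{t-1}+\gamma_ty_t,\qquad \gamma_t=\frac3{t+2}.
\end{equation}
We put $A_t=t(t+1)(t+2)$ and $a_t=A_t-A_{t-1}=3t(t+1)$, so that $\gamma_t=a_t/A_t$. The point $y_t$ comes from the inexact conditional gradient procedure $\ICG(g,u,\beta,\eta)$. It runs the Frank-Wolfe method with exact line search on $y\mapsto\inner{g,y}+\frac\beta2\norm{y-u}^2$, starting at $u\in\Omega$, and returns the first iterate $y$ such that
\begin{equation}\label{eq:icg}
\inner{g+\beta(y-u),\,y-v}\le\eta\qquad\text{for all }v\in\Omega .
\end{equation}

\subsection{Stochastic Conditional Gradient Sliding}
Our first result keeps the algorithm and step sizes of~\cite{xbg}. Only the batch size changes, from order $\rho t^2$ to order $\rho t$.

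\begin{algorithm}[h]
\caption{SCGS \cite{lanzhou}}\label{alg:scgs}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0=y_0\in\Omega$ and sequences $\beta_t$, $\eta_t$, $b_t$
\FOR{$t=1,2,\dots$}
\STATE Form $z_t$ by \eqref{eq:rec} and draw $g_t=\est_t(z_t)$
\STATE Set $y_t=\ICG(g_t,y_{t-1},\beta_t,\eta_t)$ and form $x_t$ by \eqref{eq:rec}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:scgs}
Let Assumption~\ref{ass:basic} and the WGC hold, and run Algorithm~\ref{alg:scgs} with
\[
\beta_t=\frac{4L}{t+2},\qquad \eta_t=\frac{LD^2}{t(t+1)},\qquad b_t=\lceil12\rho(t+2)\rceil .
\]
\begin{itemize}
\item[(a)] With the first-order estimator, for all $t\ge1$,
\begin{equation}\label{eq:rate1}
\E[f(x_t)-f(x^*)]\le\frac{25LD^2+\Delta_0}{(t+1)(t+2)} .
\end{equation}
If $\Delta_0\le LD^2$, an $\epsilon$-optimal point therefore costs $\cO(\sqrt\kappa+\rho\kappa)$ SFO calls and $\cO(\kappa)$ LMO calls.
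\item[(b)] With estimator~\eqref{eq:zo} and under Assumption~\ref{ass:F}, the bound~\eqref{eq:rate1} holds unchanged. The corresponding costs are $\cO(d\sqrt\kappa+d\rho\kappa)$ SZO calls and $\cO(\kappa)$ LMO calls.
\end{itemize}
\end{theorem}

We have $\Delta_0\le\norm{\nabla f(x^*)}D+LD^2/2$, so \eqref{eq:rate1} is at most a constant multiple of the error bound in~\cite{xbg}. For larger $\Delta_0$, replace $\kappa$ by $(LD^2+\Delta_0)/\epsilon$ in the costs, or use Remark~\ref{rem:warm}.

The gain comes from the point $z_t$, where the noise is incurred. The analysis in~\cite{xbg} bounds $\Delta(z_t)$ by convexity, which gives order $1/t$. We use the fact that the reflection of $z_t$ through $x_{t-1}$ is feasible. This yields $\Delta(z_t)\le2\Delta(x_{t-1})+\gamma_t^2LD^2$, which is of order $1/t^2$ even if $\nabla f(x^*)\ne0$.

\subsection{Adaptive Stochastic Conditional Gradient Sliding}
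Algorithm~\ref{alg:ada} has no step size to tune. Its AdaGrad rule on gradient differences is taken from the accelerated method of~\cite{rjs}; see also~\cite{kavis}. That method needs projections and the diameter. We replace the diameter by a radius $R$ that grows with the LMO outputs, in the spirit of distance-based step sizes~\cite{ivgi}. One extra LMO call, on the accumulated gradient $s$, produces a point that can stand in for $x^*$ in the analysis. So the ball $\B(x_0,R)$ never has to contain $x^*$.

\begin{algorithm}[h]
\caption{Adaptive SCGS}\label{alg:ada}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0=y_0\in\Omega$ and batch sizes $b_t$. Set $S_0=0$, $R=0$ and $s=0\in\R^d$
\FOR{$t=1,2,\dots$}
\STATE Form $z_t$ by \eqref{eq:rec}, draw $g_t=\est_t(z_t)$, and update $s\leftarrow s+a_tg_t$
\STATE Compute $v_t=\LMO(g_t)$ and $u_t=\LMO(s)$
\IF{$RS_{t-1}=0$}
\STATE Set $y_t=v_t$
\ELSE
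\STATE Run $y_t=\ICG(a_tg_t,\,y_{t-1},\,S_{t-1}/R,\,S_{t-1}R/t)$, interrupting it as soon as one of its LMO outputs lies outside $\B(x_0,R)$
\ENDIF
\STATE Let $R'$ be the largest distance from $x_0$ of an LMO output of this iteration
\IF{$R'>R$}
\STATE \emph{Reset:} $y_t\leftarrow v_t$, $s\leftarrow0$, $R\leftarrow2R'$
\ENDIF
\STATE Form $x_t$ by \eqref{eq:rec}, draw $g_t'=\est_t(x_t)$, and set $S_t=\big(S_{t-1}^2+a_t^2\norm{g_t'-g_t}^2\big)^{1/2}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ada}
Let Assumptions~\ref{ass:basic} and~\ref{ass:psi} hold. Run Algorithm~\ref{alg:ada} with the first-order estimator, or with estimator~\eqref{eq:zo} if Assumption~\ref{ass:F} holds. Let $T\ge1$ and $\Lambda\ge L$ satisfy
\begin{equation}\label{eq:batch}
b_t\ \ge\ B_t(\Lambda):=\frac{t^3}{\Lambda^2D^2}\,\psi\Big(\frac{\Lambda D^2}{t^2},\frac{\Lambda D^2}{t^{3/2}}\Big)\qquad\text{for }1\le t\le T .
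\end{equation}
Then the first $T$ iterations make $\cO(T^2)$ LMO calls and, for an absolute constant $C\ge1$,
\begin{equation}\label{eq:rate2}
\E[f(x_T)-f(x^*)]\le C\,\frac{\Lambda D^2+\sqrt{\Lambda D^2\Delta_0}}{T^2}.
\end{equation}
\end{theorem}

The number $\Lambda$ appears only in the analysis, so it can be fitted to any batch schedule.

\begin{corollary}\label{cor}
Under Assumption~\ref{ass:basic}, Algorithm~\ref{alg:ada} has the following guarantees.
\begin{itemize}
\item[(a)] Let Assumption~\ref{ass:psi} hold, $\Delta_0\le LD^2$ and $b_t=\max\{1,\lceil B_t(L)\rceil\}$. Then an $\epsilon$-optimal point costs $\cO(N_\psi(\epsilon))$ SFO calls and $\cO(\kappa)$ LMO calls. For the CGC, this means $b_t=\lceil2\rho t^{3/2}\rceil$ and $\cO(\sqrt\kappa+\rho\kappa^{5/4})$ SFO calls.
\item[(b)] Let $b_t=t$, and suppose that $\Var(x)\le\sigma^2+2\rho L\Delta(x)$ on $\Omega$. For every $T$, after $n=T(T+1)$ SFO calls and $\cO(n)$ LMO calls,
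\[
\E[f(x_T)-f(x^*)]=\cO\Big(\frac{(1+\rho)LD^2+\Delta_0}{n}+\frac{\sigma D}{\sqrt n}\Big).
\]
\item[(c)] Let $b_t=\lceil t^{3/2}\rceil$, and suppose that the CGC holds. For every $T$, after $\cO(T^{5/2})$ SFO calls and $\cO(T^2)$ LMO calls, the expected error is $\cO\big(((1+\rho)LD^2+\Delta_0)/T^2\big)$.
\end{itemize}
Under Assumption~\ref{ass:F}, each statement also holds with every SFO call replaced by $2d$ SZO calls.
\end{corollary}

With $\sigma=0$, part (b) gives the $1/n$ rate of the deterministic Frank-Wolfe method from $n$ single samples and with no tuning. The tuning-free result of~\cite{xbg}, for the vanilla stochastic Frank-Wolfe method, takes order $n^2$ samples for that accuracy.

To compare part (a) with earlier work, note that smoothness gives $\G\le\Delta/\gamma+\gamma LD^2/2$ for $\gamma\in(0,1]$. This reduces the CGC to a variance bound of the type treated in~\cite{ijll}, and the best choice $\gamma=\kappa^{-1/2}$ yields order $\rho\kappa^{3/2}$ samples, with projections. We do better by showing that the Frank-Wolfe gaps at the query points average $\cO(t^{-3/2})$, although their suboptimality alone guarantees only $\cO(t^{-1})$. This is a constrained, stochastic counterpart of the gradient-norm rate known for Nesterov's method~\cite{shi}.

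\begin{remark}[Poor starting points]\label{rem:warm}
Run Algorithm~\ref{alg:ada} repeatedly for one iteration, each time from the previous output. Let $p_j$ be the larger of $1$ and $\E\Delta/(\Lambda D^2)$ after $j$ runs. By \eqref{eq:rate2} and Jensen's inequality, $p_{j+1}\le2C\sqrt{p_j}$, so $p_j\le4C^2p_0^{2^{-j}}$. Thus $\lceil\log_2\log_2(4+\Delta_0/(\Lambda D^2))\rceil$ runs, each with two gradient estimates of batch size $b_1$ and two LMO calls, give expected suboptimality $\cO(\Lambda D^2)$. The bounds \eqref{eq:rate1} and \eqref{eq:rate2} are concave in $\Delta_0$, so they apply from this random start with $\Delta_0$ replaced by its mean.
\end{remark}

\section{Lower Bounds}
For methods that output convex combinations of $x_0$ and LMO outputs, order $\kappa$ LMO calls are necessary in high dimension even with exact gradients~\cite{jaggi,lan13}. We now show that the sample counts cannot be improved either. The algorithms below may be randomized, may know $\Omega$ and all parameters, and may project freely. They make at most $N$ oracle calls and output a point $\hat x\in\Omega$.

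\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds when $\Omega$ is a ball of diameter $D$.
\begin{itemize}
\item[(a)] Let $\psi$ be as in Assumption~\ref{ass:psi}, $\kappa\ge2^{12}$ and $d\ge\kappa^{3/2}\log\kappa$. Suppose that each call returns $F(x,\xi)$ and $\nabla F(x,\xi)$ for a chosen $x\in\Omega$ and a fresh $\xi$. For every algorithm with $N\le cN_\psi(\epsilon)$, some problem satisfying Assumptions~\ref{ass:basic} and~\ref{ass:psi}, with $\nabla f(x^*)=0$, has $\E\Delta(\hat x)>\epsilon$.
\item[(b)] Let $\kappa\ge2^{16}\max\{\rho,1/\rho\}$ and $d\ge2\log_2(\rho\kappa)$. Suppose that each call returns $F(x,\xi)$ for a chosen $x\in\R^d$, where the algorithm may ask for a fresh sample or reuse any earlier one. For every algorithm with $N\le c\,d\rho\kappa$, some problem satisfying Assumptions~\ref{ass:basic} and~\ref{ass:F} and the moment-based WGC has $\E\Delta(\hat x)>\epsilon$.
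\end{itemize}
\end{theorem}

In both parts $\nabla f(x^*)=0$, so $\Delta_0\le LD^2/2$ from every start. Hence part (a) matches Theorem~\ref{thm:scgs}(a), and it matches Corollary~\ref{cor}(a) for every $\psi$. For the WGC it recovers the order known from~\cite{ws}. Part (b) matches Theorem~\ref{thm:scgs}(b) whenever $\rho\ge\kappa^{-1/2}$, and it holds within the smaller class treated in~\cite{xbg}.

\section{Discussions}
Formula~\eqref{eq:N} says that the relevant noise level is the one at a point with suboptimality $\epsilon$ and Frank-Wolfe gap $\kappa^{1/4}\epsilon$. It also shows that giving up projections costs no samples in the high-dimensional worst case.

Some questions remain open. The instance behind Theorem~\ref{thm:lower}(a) need not satisfy Assumption~\ref{ass:F}, and its proof needs a fresh sample at every call. The exponent $5/4$ may therefore be improvable with smooth samples, or in fixed dimension. In particular, we do not claim that the zeroth-order bound under the CGC is optimal, nor that the term $d\sqrt\kappa$ is. Finally, our proof gives a large constant $C$ in Theorem~\ref{thm:ada}, and we have not tried to reduce it.

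\clearpage
\begin{center}\textbf{SUPPLEMENTARY DOCUMENT}\end{center}
\appendix

\section{Proof of Theorem~\ref{thm:scgs}}
We first fix units. Replace $F(x,\xi)$ by $F(c_1x,\xi)/c_2$ and $\Omega$ by $\Omega/c_1$. This multiplies $L$ and $\Lambda$ by $c_1^2/c_2$, divides $D$ and $\nu_t$ by $c_1$, divides $\epsilon$ by $c_2$, and turns $\psi$ into $(c_1/c_2)^2\psi(c_2u,c_2v)$. The quantities $\kappa$, $\rho$, $B_t(\Lambda)$ and $N_\psi(\epsilon)$ are unchanged, and both algorithms commute with the rescaling. In this appendix and the next we therefore take $D=1$ and $L\le1$. Three lemmas serve both upper bounds.

\begin{lemma}[{\cite[Theorem 2.2]{lanzhou}}]\label{lem:icg}
On a compact convex set of diameter at most $D'$, and for $\beta,\eta>0$, the procedure $\ICG(g,u,\beta,\eta)$ stops after $\cO(1+\beta D'^2/\eta)$ LMO calls.
\end{lemma}

We also note that \eqref{eq:icg} can be rewritten as
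\begin{equation}\label{eq:three}
\inner{g,y-v}\le\eta+\tfrac\beta2\big(\norm{u-v}^2-\norm{y-v}^2-\norm{y-u}^2\big)\qquad\text{for all }v\in\Omega .
\end{equation}

\begin{lemma}\label{lem:est}
For $x\in\Omega$, the first-order estimator, and estimator~\eqref{eq:zo} under Assumption~\ref{ass:F}, can be written as $\est_t(x)=\nabla f(x)+\zeta+\iota$ with
\[
\E\zeta=0,\qquad \E\norm\zeta^2=\Var(x)/b_t,\qquad \norm\iota\le1/a_t\ \text{ almost surely}.
\]
\end{lemma}
\begin{proof}
In the first-order case take $\iota=0$. In the zeroth-order case let
\[
\zeta=\frac1{b_t}\sum_{j,i}\big(\partial_iF(x,\xi_{ij})-\partial_if(x)\big)e_i .
\]
Summing the variances of its coordinates gives $\Var(x)/b_t$. Each difference quotient in~\eqref{eq:zo} is within $L\nu_t/2$ of $\partial_iF(x,\xi_{ij})$. So $\norm\iota\le\sqrt d\,\nu_t/2\le1/(6t^2)\le1/a_t$.
\end{proof}

We apply this lemma conditionally on the past. We write $\zeta_t,\iota_t$ for the terms of $g_t$, and $\zeta_t',\iota_t'$ for those of $g_t'$. The third lemma is deterministic.

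\begin{lemma}\label{lem:geo}
Let $y_1,y_2,\dots\in\Omega$ be arbitrary, and let $x_t,z_t$ follow~\eqref{eq:rec} with $y_0=x_0$. Put
\begin{align*}
r_t&=\norm{y_t-y_{t-1}}, & E_t&=\min\big\{\gamma_tr_t^2/2,\ \inner{\nabla f(x_t)-\nabla f(z_t),y_t-y_{t-1}}\big\},\\
\ell_t&=\norm{\nabla f(x_t)-\nabla f(z_t)}, & \omega_t&=\ell_t+\max_{v\in\Omega}\inner{\nabla f(z_t),y_t-v}.
\end{align*}
Then, for all $t\ge1$:
\begin{itemize}
\item[(i)] $A_t\Delta(x_t)\le\sum_{k\le t}a_k\big(\inner{\nabla f(z_k),y_k-x^*}+E_k\big)$;
\item[(ii)] $\Delta(z_t)\le2\Delta(x_{t-1})+\gamma_t^2$;
\item[(iii)] $\sum_{k\le t}a_k\G(z_k)\le\sum_{k\le t}a_k\big(\Delta(z_k)+\omega_k\big)$, and $\G(x_t)\le\G(z_t)+\Delta(x_t)+\omega_t$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $x_k-z_k=\gamma_k(y_k-y_{k-1})$, smoothness and convexity give
\[
f(x_k)\le f(z_k)+\inner{\nabla f(z_k),x_k-z_k}+\gamma_kE_k .
\]
Multiply by $A_k$, substitute $A_kx_k=A_{k-1}x_{k-1}+a_ky_k$, and use $f(z_k)+\inner{\nabla f(z_k),x_{k-1}-z_k}\le f(x_{k-1})$. The result is
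\begin{equation}\label{eq:step}
A_k\Delta(x_k)-A_{k-1}\Delta(x_{k-1})\le a_k\big(\Delta(z_k)+\inner{\nabla f(z_k),y_k-z_k}+E_k\big).
\end{equation}
Summing, with $A_0=0$ and $\Delta(z_k)\le\inner{\nabla f(z_k),z_k-x^*}$, proves (i).

Part (ii) is clear for $t=1$, as $z_1=x_0$. For $t\ge2$, consider the reflected point
\[
\bar z=2x_{t-1}-z_t=(1+\gamma_t)(1-\gamma_{t-1})\,x_{t-2}+\big((1+\gamma_t)\gamma_{t-1}-\gamma_t\big)\,y_{t-1}.
\]
The two coefficients sum to one, and they are nonnegative because $\gamma_t\le\gamma_{t-1}\le1$. So $\bar z\in\Omega$ and $f(\bar z)\ge f(x^*)$. Add the smoothness bounds for $f(z_t)$ and $f(\bar z)$ around $x_{t-1}$. The linear terms cancel, leaving
\[
f(z_t)+f(\bar z)\le2f(x_{t-1})+\norm{z_t-x_{t-1}}^2\le2f(x_{t-1})+\gamma_t^2 ,
\]
which proves (ii).

For (iii), we have $E_k\le\ell_k$ and $\inner{\nabla f(z_k),y_k-z_k}=\omega_k-\ell_k-\G(z_k)$. So the right side of~\eqref{eq:step} is at most $a_k(\Delta(z_k)+\omega_k-\G(z_k))$. The left sides sum to $A_t\Delta(x_t)\ge0$, which gives the first claim. For the second, every $v\in\Omega$ satisfies
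\[
\inner{\nabla f(x_t),x_t-v}\le\ell_t+\inner{\nabla f(z_t),x_t-z_t}+\G(z_t).
\]
Here $\ell_t\le\omega_t$ and $\inner{\nabla f(z_t),x_t-z_t}\le f(x_t)-f(z_t)\le\Delta(x_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scgs}]
Take $L=D=1$. By Lemma~\ref{lem:est}, one argument covers both parts. Young's inequality gives
\[
\inner{\nabla f(z_k),y_k-x^*}\le\inner{g_k,y_k-x^*}+\inner{\zeta_k,x^*-y_{k-1}}+\frac{k+2}2\norm{\zeta_k}^2+\frac{r_k^2}{2(k+2)}+\frac1{a_k}.
\]
Insert this and~\eqref{eq:three} into Lemma~\ref{lem:geo}(i), with $E_k\le\gamma_kr_k^2/2$. The terms in $r_k^2$ cancel because $\beta_k=\gamma_k+1/(k+2)$, and $\inner{\zeta_k,x^*-y_{k-1}}$ has mean zero. The sequence $a_k\beta_k$ is increasing and at most $12k$, so
\[
\sum_{k\le t}\frac{a_k\beta_k}2\big(\norm{y_{k-1}-x^*}^2-\norm{y_k-x^*}^2\big)\le6t .
\]
Since $a_k\eta_k=3$ and $a_k(k+2)=3A_k$, we obtain
\begin{equation}\label{eq:basic}
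A_t\,\E\Delta(x_t)\le10t+\frac32\sum_{k\le t}A_k\,\E\norm{\zeta_k}^2 .
\end{equation}

Let $M=25+\Delta_0$, and assume that \eqref{eq:rate1} holds at the indices $1,\dots,t-1$. Then
\[
\E\Delta(z_k)\le\frac{2M+9}{k(k+1)}\qquad\text{for }1\le k\le t,
\]
by Lemma~\ref{lem:geo}(ii) if $k\ge2$, and because $z_1=x_0$ if $k=1$. The WGC and the choice of $b_k$ now give $A_k\E\norm{\zeta_k}^2\le(2M+9)/6$. By~\eqref{eq:basic},
\[
A_t\,\E\Delta(x_t)\le\Big(10+\frac{2M+9}4\Big)t\le Mt ,
\]
which is \eqref{eq:rate1} at index $t$. This completes the induction.

If $\Delta_0\le LD^2$, then $T=\cO(\sqrt\kappa)$ iterations suffice. The batch sizes sum to $\cO(T+\rho T^2)$. By Lemma~\ref{lem:icg}, iteration $t$ makes $\cO(t)$ LMO calls, for a total of $\cO(T^2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ada}}
Take $\Lambda=D=1$, so that $L\le1$. We keep the notation of Lemma~\ref{lem:geo} and put
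\[
h_k=a_k\norm{g_k'-g_k},\qquad Q_t=\sum_{k\le t}S_kr_k^2 ,
\]
so that $S_t^2=\sum_{k\le t}h_k^2$. The next lemma shows that learning the radius costs only constant factors.

\begin{lemma}\label{lem:path}
On every run of Algorithm~\ref{alg:ada}, iteration $t$ makes $\cO(t)$ LMO calls, and
\begin{align}
\sum_{k\le t}a_k\inner{g_k,y_k-x^*}&\le\frac{37}4S_t+2\sum_{k\le t}\frac{S_k}k-\frac{Q_t}4,\label{eq:regret}\\
\max_{v\in\Omega}\ a_t\inner{g_t,y_t-v}&\le2S_tr_t+\frac{2S_t}t .\label{eq:inner}
\end{align}
\end{lemma}
\begin{proof}
After each iteration, all LMO outputs so far lie in $\B(x_0,R)$, and hence so do all the $y_k$. Each reset more than doubles $R$, and $R\le2$ always. So the distinct values of $R$ sum to at most $4$. Until it is interrupted, a run of ICG is also a valid run on $\Omega\cap\B(x_0,R)$, whose diameter is at most $2R$. Lemma~\ref{lem:icg} therefore bounds its LMO calls by $\cO(t)$.

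The maximum in~\eqref{eq:inner} is attained at $v_t$, and it is zero if $y_t=v_t$. Otherwise there is no reset at $t$, and $y_t$ is the output of ICG. Then $\norm{y_t-v_t}\le2R$, and \eqref{eq:icg} bounds the maximum by $2S_{t-1}r_t+S_{t-1}R/t$. This proves~\eqref{eq:inner}.

To prove~\eqref{eq:regret}, let $I\subset\{1,\dots,t\}$ be a maximal interval of iterations without a reset. The radius $R$ is constant on $I$, and different intervals have different radii. Let $u$ be the point $u_k$ of the last iteration in $I$. It lies in $\B(x_0,R)$ and minimizes $\inner{\sum_{k\in I}a_kg_k,\cdot}$ over $\Omega$. If $R>0$, then
\begin{align*}
\sum_{k\in I}a_k\inner{g_k,y_k-x^*}&\le\sum_{k\in I}a_k\inner{g_k,y_k-u}\\
&\le\sum_{k\in I}\Big[\frac{S_{k-1}R}k+\frac{S_{k-1}}{2R}\big(\norm{y_{k-1}-u}^2-\norm{y_k-u}^2-r_k^2\big)\Big]\\
&\le2RS_t+\sum_{k\in I}\Big[\frac{2S_k}k-\frac{S_{k-1}r_k^2}4\Big].
\end{align*}
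The second line is~\eqref{eq:three}. It also holds when $S_{k-1}=0$, since then $y_k=v_k$. The third line uses that $S_k$ is nondecreasing, that all the distances are at most $2R$, and that $R\le2$. If $R=0$, then $y_{k-1}=y_k=u=x_0$ on $I$, and the final bound holds as well.

A reset iteration $k$ contributes $a_k\inner{g_k,v_k-x^*}\le0$. Both $y_{k-1}$ and $y_k$ then lie within $R'$ of $x_0$, so $r_k$ is at most the new radius. Since also $r_k\le1$, the values $r_k^2$ sum to at most $4$ over all resets. Together with $\sum_{k\le t}(S_k-S_{k-1})r_k^2\le S_t$, this gives
\[
\sum_{k\le t,\ \text{no reset}}S_{k-1}r_k^2\ \ge\ Q_t-5S_t .
\]
Summing over the intervals $I$, whose radii add up to at most $4$, proves~\eqref{eq:regret}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ada}]
The LMO count is in Lemma~\ref{lem:path}. Define
\[
n_k=a_k\big(\norm{g_k-\nabla f(z_k)}+\norm{g_k'-\nabla f(x_k)}\big),\qquad W_t=\Big(\sum_{k\le t}n_k^2\Big)^{1/2},
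\]
and note that $|h_k-a_k\ell_k|\le n_k$. Let
\[
m=\max\Big\{1,\ \max_{1\le t\le T}\frac{\E S_t}t\Big\},\qquad w=\max_{1\le t\le T}\frac{(\E W_t^2)^{1/2}}t .
\]
Both numbers are finite, since $\Delta$ and $\G$, and hence $\Var$, are bounded on $\Omega$. We bound the error by $m$, then $m$ by $w$, and finally $w^2$ by an affine function of $w$. Throughout, $1\le t\le T$.

\medskip\noindent\emph{Step 1: the error.}
Using the second term of the minimum in $E_k$, Lemma~\ref{lem:geo}(i) reads
\[
A_t\Delta(x_t)\le\sum_{k\le t}a_k\big(\inner{\nabla f(z_k),y_{k-1}-x^*}+\inner{\nabla f(x_k),y_k-y_{k-1}}\big).
\]
The point $y_{k-1}$ is fixed before $g_k$ is drawn, and $y_k$ is fixed before $g_k'$ is drawn. By Lemma~\ref{lem:est}, replacing the two gradients by $g_k$ and $g_k'$ changes the mean of each summand by at most $2$. Hence
\[
A_t\,\E\Delta(x_t)\le2t+\E\sum_{k\le t}\big(a_k\inner{g_k,y_k-x^*}+h_kr_k\big).
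\]
If $S_k>0$, then
\[
h_kr_k\le\frac{S_kr_k^2}8+\frac{2h_k^2}{S_k}\le\frac{S_kr_k^2}8+4(S_k-S_{k-1}),
\]
and if $S_k=0$ then $h_k=0$. Combining this with~\eqref{eq:regret} yields
\[
A_t\,\E\Delta(x_t)+\frac{\E Q_t}8\le2t+\frac{53}4\,\E S_t+2\sum_{k\le t}\frac{\E S_k}k\le18mt .
\]
Both terms on the left are nonnegative, so
\begin{equation}\label{eq:err}
\E\Delta(x_t)\le\frac{18m}{(t+1)(t+2)},\qquad \E Q_t\le144mt .
\end{equation}

\noindent\emph{Step 2: the step sizes.}
Put $\lambda=mt/4$, and let $\tau$ be the last index in $\{0,\dots,t\}$ with $S_\tau\le\lambda$. Then $\sum_{\tau<k\le t}r_k^2\le Q_t/\lambda$. Also $h_k\le a_k\gamma_kr_k+n_k\le9tr_k+n_k$ for $k\le t$. By Minkowski's inequality,
\[
S_t\le S_\tau+\Big(\sum_{\tau<k\le t}h_k^2\Big)^{1/2}\le\lambda+9t\sqrt{Q_t/\lambda}+W_t .
\]
Jensen's inequality and~\eqref{eq:err} give $\E S_t\le(m/4+216+w)t$. Hence $m\le m/4+216+w$, that is,
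\begin{equation}\label{eq:m}
m\le288+4w/3 .
\end{equation}

\noindent\emph{Step 3: the query points.}
Let $K=27m+2w+2\Delta_0$. By \eqref{eq:err}, $\E\Delta(x_k)\le K/((k+1)(k+2))$ for $0\le k\le T$. Lemma~\ref{lem:geo}(ii) and $K\ge9$ then give
\begin{equation}\label{eq:sub}
a_k\,\E\Delta(x_k)\le3K,\qquad a_k\,\E\Delta(z_k)\le9K\qquad(1\le k\le T).
\end{equation}
From \eqref{eq:inner} and $a_k\ell_k\le h_k+n_k$ we get
\[
a_k\omega_k\le2S_kr_k+2S_k/k+h_k+2n_k .
\]
By the Cauchy-Schwarz inequality and~\eqref{eq:err},
\[
\E\sum_{k\le t}S_kr_k\le\Big(\sum_{k\le t}\E S_k\Big)^{1/2}(\E Q_t)^{1/2}\le12mt^{3/2},\qquad \sum_{k\le t}h_k\le\sqrt t\,S_t,\qquad \sum_{k\le t}n_k\le\sqrt t\,W_t .
\]
Therefore $\sum_{k\le t}a_k\E\omega_k\le(27m+2w)t^{3/2}\le Kt^{3/2}$. Lemma~\ref{lem:geo}(iii) and~\eqref{eq:sub} now yield
\[
\sum_{k\le t}a_k\,\E\G(z_k)\le10Kt^{3/2},\qquad \sum_{k\le t}a_k\,\E\G(x_k)\le14Kt^{3/2}.
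\]
As $a_k\ge3k^2$, it follows that $\sum_{k\le t}k^2\,\E[\G(z_k)+\G(x_k)]\le8Kt^{3/2}$ for every $t\le T$. Summation by parts against the decreasing weights $k^{-1/2}$ gives
\begin{equation}\label{eq:gap}
\sum_{k\le t}k^{3/2}\,\E[\G(z_k)+\G(x_k)]\le8K\sum_{k\le t}\frac{k^{3/2}-(k-1)^{3/2}}{\sqrt k}\le12Kt .
\end{equation}

\noindent\emph{Step 4: the noise.}
Let $P_k(x)=1+k^2\Delta(x)+k^{3/2}\G(x)$. By \eqref{eq:sub} and~\eqref{eq:gap},
\[
\sum_{k\le t}\E[P_k(z_k)+P_k(x_k)]\le(2+4K+12K)t\le17Kt .
\]
We have $P_k\ge1$, $\Delta\le P_kk^{-2}$ and $\G\le P_kk^{-3/2}$. So Assumption~\ref{ass:psi} and~\eqref{eq:batch} imply
\[
\Var(x)\le P_k(x)\,\psi(k^{-2},k^{-3/2})\le b_kP_k(x)/k^3 .
\]
By Lemma~\ref{lem:est}, $n_k\le a_k\norm{\zeta_k}+a_k\norm{\zeta_k'}+2$. Since $a_k^2\le36k^4$,
\[
\E n_k^2\le108k\,\E[P_k(z_k)+P_k(x_k)]+12\le114k\,\E[P_k(z_k)+P_k(x_k)].
\]
Summing over $k\le t$ gives $\E W_t^2\le2000Kt^2$. With~\eqref{eq:m}, this becomes
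\[
w^2\le2000K\le2000\,(7776+38w+2\Delta_0).
\]
Hence $w=\cO(1+\sqrt{\Delta_0})$, and $m=\cO(1+\sqrt{\Delta_0})$ by~\eqref{eq:m}. Now \eqref{eq:err} at $t=T$ proves~\eqref{eq:rate2}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Iteration $t$ makes $2b_t$ SFO calls, or $4db_t$ SZO calls.

For (a), take $\Lambda=L$ and $T=\lceil\sqrt{2C\kappa}\rceil$, so that \eqref{eq:rate2} is at most $\epsilon$. For $t\le T$, Assumption~\ref{ass:psi} with $\lambda=(T/t)^2$ gives $B_t(L)\le B_T(L)$. Since $T\ge\sqrt\kappa$,
\[
\sum_{t\le T}b_t\le T+TB_T(L)\le T+\frac{T^4}{L^2D^2}\,\psi(\epsilon,\kappa^{1/4}\epsilon)=\cO(N_\psi(\epsilon)).
\]
For (b), we have $B_t(\Lambda)=2\rho Lt/\Lambda+\sigma^2t^3/(\Lambda D)^2$. This is at most $t$ for all $t\le T$ when $\Lambda=(1+4\rho)L+2\sigma T/D$. For (c), we have $B_t(\Lambda)=2\rho Lt^{3/2}/\Lambda$, and we take $\Lambda=(1+2\rho)L$. In both cases apply~\eqref{eq:rate2} with $\sqrt{\Lambda D^2\Delta_0}\le\Lambda D^2+\Delta_0$.
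\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
For part (a) we start from a locally smoothed maximum of linear functions~\cite{gn}, drawn at random to defeat randomized algorithms as in~\cite{dg}. We hide its gradient behind a Bernoulli variable, a device used in~\cite{arjevani}. An outer Huber function fits the resulting variance to Assumption~\ref{ass:psi}.

\begin{proof}[Proof of part (a)]
Let $n=\lfloor\sqrt\kappa/64\rfloor\ge1$, so that $64n\le\sqrt\kappa<128n$. Choose coordinates and units with $\Omega=\B(0,2)$ and $\epsilon=1/(20\sqrt n)$. Then
\[
L=\kappa\epsilon/16\ge12n^{3/2},\qquad \kappa^{1/4}\epsilon\le1,\qquad D^2/\epsilon^2=6400n .
\]

\noindent\emph{The objective.}
Put $\alpha=n^{-3/2}/2$, $\lambda=\alpha/4$ and $\delta=n^{-1/2}/4$. For orthonormal vectors $v_1,\dots,v_n$, define
\[
h(x)=\max_{i\le n}\{\inner{v_i,x}-i\alpha\},\qquad h_\lambda(x)=\min_{y\in\R^d}\Big\{h(y)+\frac{\norm{y-x}^2}{2\lambda}\Big\}.
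\]
Since $h$ is convex and $1$-Lipschitz, so is its Moreau envelope $h_\lambda$. Moreover $\nabla h_\lambda$ is $(1/\lambda)$-Lipschitz and $h-\lambda/2\le h_\lambda\le h$. The minimizing $y$ lies in $\B(x,\lambda)$, and $\nabla h_\lambda(x)=(x-y)/\lambda$. So the value and gradient of $h_\lambda$ at $x$ depend only on $h$ restricted to that ball.

Let $H(u)$ equal $0$ for $u\le0$, $u^2/(2\delta)$ for $0\le u\le\delta$, and $u-\delta/2$ for $u\ge\delta$. Set
\[
f(x)=H\big(h_\lambda(x)+n^{-1/2}\big).
\]
This function is convex, nonnegative and $1$-Lipschitz. Its gradient is Lipschitz with constant $1/\delta+1/\lambda\le12n^{3/2}\le L$. It vanishes at the unit vector $x^*=-n^{-1/2}\sum_iv_i$, so $\Delta=f$ and $\nabla f(x^*)=0$. If $|\inner{v_n,x}|\le\alpha/4$, then $h_\lambda(x)+n^{-1/2}\ge n^{-1/2}-n\alpha-3\alpha/8\ge\delta$. Hence
\begin{equation}\label{eq:bad}
|\inner{v_n,x}|\le\alpha/4\quad\Longrightarrow\quad\Delta(x)\ge\delta/2=5\epsilon/2 .
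\end{equation}

\noindent\emph{The noise.}
Let $\bar\psi=\psi(\epsilon,\kappa^{1/4}\epsilon)$ and $p=1/(1+\bar\psi)$. Take $F(x,\xi)=\xi f(x)/p$ with $\xi\sim\mathrm{Bernoulli}(p)$. Fix $x\in\Omega$ and write $w=\norm{\nabla f(x)}^2\le1$, so that $\Var(x)=w\bar\psi$. To verify Assumption~\ref{ass:psi} we may assume $w>0$. From $(H')^2\le2H/\delta$ we get $\Delta(x)\ge w\delta/2\ge w\epsilon$. The point $x^*-\nabla f(x)/\sqrt w$ is feasible, so
\[
\G(x)\ge\inner{\nabla f(x),x-x^*}+\sqrt w\ge w\ge w\kappa^{1/4}\epsilon .
\]
Therefore $\psi(\Delta(x),\G(x))\ge\psi(w\epsilon,w\kappa^{1/4}\epsilon)\ge w\bar\psi$, as required.

\medskip\noindent\emph{The algorithm does not find $v_n$.}
We have $N_\psi(\epsilon)\le128n+6400n\bar\psi\le6400n/p$. So for $c\le1/25600$ the algorithm makes $N\le n/(4p)$ calls. By Markov's inequality, with probability at least $3/4$ fewer than $n$ of them have $\xi=1$. Condition on such a sequence of samples and on the algorithm's random seed. Calls with $\xi=0$ return zero whatever $f$ is. What remains, after adding dummy queries if needed, is a deterministic algorithm that makes $n-1$ exact queries to $f$ in $\Omega$ and outputs an $n$-th point.

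Draw $(v_1,\dots,v_n)$ uniformly among orthonormal systems. Let $h^{(k)}$ be the maximum of the first $k$ pieces of $h$, and build $f^{(k)}$ from $h^{(k)}$ as $f$ was built from $h$. Consider the auxiliary run in which the $k$-th query $q_k$ is answered with $f^{(k)}$, and call its output $q_n$. Then $q_k$ is a function of $v_1,\dots,v_{k-1}$. Given these vectors, each $v_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. Since $\norm{q_k}\le2$, the standard bound for spherical caps gives
\[
\Pr\big(|\inner{v_j,q_k}|>\alpha/4\big)\le2\exp\Big(-\frac{d-n}{512n^3}\Big)\le\frac1{4n^2},
\]
because $d\ge\kappa^{3/2}\log\kappa\ge n+512n^3\log(8n^2)$. So with probability at least $3/4$, we have $|\inner{v_j,q_k}|\le\alpha/4$ for all $k\le j\le n$.

On this event, for $y\in\B(q_k,\lambda)$ and $j>k$,
\[
\inner{v_j,y}-j\alpha\le\alpha/2-(k+1)\alpha\le\inner{v_k,y}-k\alpha .
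\]
Thus $h=h^{(k)}$ on $\B(q_k,\lambda)$, and $f$ and $f^{(k)}$ give the same answer at $q_k$. By induction the true run equals the auxiliary run, so~\eqref{eq:bad} applies to $\hat x=q_n$. Averaged over $(v_i)$, the expected error is at least $(3/4)^2\cdot5\epsilon/2>\epsilon$. It therefore exceeds $\epsilon$ for some fixed $(v_i)$.
\end{proof}

For part (b) we use Gaussian linear noise, as in the bounded-variance lower bounds of~\cite{duchi}. We switch off its gradient at the solution, through a modification confined to a ball that the algorithm is unlikely to hit.

\begin{proof}[Proof of part (b)]
Choose coordinates and units with $L=1$ and $\Omega=\B(0,16)$. Put $\mu=4\epsilon=2^{12}/\kappa$ and $\sigma^2=\rho\mu/800$. The hypothesis on $\kappa$ gives $\mu\le\min\{\rho,1/\rho\}/16$, and so $\sigma^2\le1/12800$.

\medskip\noindent\emph{The instance.}
Let $\xi\sim\mathsf N(0,\sigma^2I/d)$ and $\bar\xi=\xi\,\mathbf 1\{\norm\xi\le1/40\}$. With $\chi(s)=1-\max\{1-s,0\}^2$, define
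\[
F_\theta(x,\xi)=\frac\mu2\norm x^2-\mu\inner{\theta,x}+\inner{\bar\xi,\theta}+\varphi(x-\theta),\qquad \varphi(y)=\chi(\norm y^2)\inner{\bar\xi,y}.
\]
By symmetry $\E\bar\xi=0$. So for $\theta\in\Omega$ we have $\Delta(x)=\frac\mu2\norm{x-\theta}^2$.

The function $\varphi$ is continuously differentiable, has $\nabla\varphi(0)=0$, and is linear outside the unit ball. Inside the ball its Hessian is
\[
2\chi'\,\big(\bar\xi y^\top+y\bar\xi^\top+\inner{\bar\xi,y}I\big)+4\chi''\,\inner{\bar\xi,y}\,yy^\top ,
\]
which has norm at most $20\norm{\bar\xi}$ because $|\chi'|,|\chi''|\le2$. Hence $\nabla F_\theta(\cdot,\xi)$ is Lipschitz with constant $\mu+1/2\le1$, and
\[
\E\norm{\nabla F_\theta(x,\xi)}^2\le(\mu^2+400\sigma^2)\norm{x-\theta}^2\le\rho\mu\norm{x-\theta}^2=2\rho\Delta(x).
\]
So every $\theta\in\Omega$ gives an admissible problem.

\medskip\noindent\emph{An auxiliary run.}
Fix the algorithm's seed and draw $\theta\sim\mathsf N(0,32I/d)$. At most $N$ samples $\xi_1,\dots,\xi_N$ are used. In the auxiliary run, a query at $x$ with sample $j$ is answered by
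\[
\frac\mu2\norm x^2+\inner{\xi_j-\mu\theta,x}.
\]
This equals $F_\theta(x,\xi_j)$ whenever $\norm{x-\theta}\ge1$ and $\norm{\xi_j}\le1/40$.

Orthogonalize $x$ against the earlier queries made with sample $j$. If nothing is left, the answer is already known. Otherwise it is equivalent to $\inner{\xi_j-\mu\theta,u}$ for a unit vector $u$ determined by the past. Given $\theta$ and the past, the component of $\xi_j$ orthogonal to those earlier queries is still an isotropic centered Gaussian. So the new observation has conditional law $\mathsf N(-\mu\inner{\theta,u},\sigma^2/d)$. By Bayes' rule, the posterior of $\theta$ is at all times Gaussian, with precision matrix
\[
J=\frac d{32}I+\frac{\mu^2d}{\sigma^2}\sum_iu_iu_i^\top ,
\]
where the sum has at most $N$ terms.

Take $c\le2^{-27}$. Then $N\le d\sigma^2/(32\mu^2)$, and so $\det J\le(\operatorname{tr}J/d)^d\le(d/16)^d$. The posterior density is therefore at most $(d/(32\pi))^{d/2}$. A unit ball has volume at most $(2\pi e/d)^{d/2}$. So each query, and also the output, lies within distance $1$ of $\theta$ with probability at most $(e/16)^{d/2}\le2^{-d}$.

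\medskip\noindent\emph{Comparison with the true run.}
Since $\E\exp(d\norm\xi^2/(4\sigma^2))=2^{d/2}$, we have
\[
\Pr(\norm\xi>1/40)\le2^{d/2}\exp\Big(-\frac d{6400\sigma^2}\Big)\le2^{-d}.
\]
Markov's inequality gives $\Pr(\theta\notin\Omega)\le32/256=1/8$. The hypotheses imply $d\ge32$ and $N\le2^{-27}d\,2^{d/2}$, so $(2N+1)2^{-d}\le1/4$. Thus, with probability at least $5/8$, we have $\theta\in\Omega$, no sample is truncated, and all $N+1$ points of the auxiliary run are at distance more than $1$ from $\theta$.

On this event the true run equals the auxiliary run, and $\Delta(\hat x)>\mu/2=2\epsilon$. Averaging also over the seed gives $\E[\Delta(\hat x)\mathbf 1\{\theta\in\Omega\}]\ge5\epsilon/4$. So some fixed $\theta\in\Omega$ has expected error greater than $\epsilon$.
\end{proof}

\end{document}
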